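# A critical dimension for Markov chain sampling in robust Bayesian ordinal response models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posteriors built from the density-power and $\gamma$-divergences are designed to protect ordinal regression against outliers. Momozaki and Nakagawa (2023), who proposed them, reported that Hamiltonian Monte Carlo runs far from the true parameter when there are many covariates, even on clean data. We ask at what dimension these posteriors themselves become hard to sample. For Gaussian covariates, bounded cutpoints and independent $N(0,\tau^2)$ priors on the coefficients, the answer is $p\asymp (n/\tau)^{2/3}/\log n$. Above a constant multiple of this value, the relaxation time of the Langevin diffusion is at least $\exp(cp\log n)$, although the posterior is consistent. This holds for every number of categories and every tuning parameter. Below a smaller multiple, the relaxation time has exact order $n^{-1}+\tau^{8/3}n^{-2/3}$, provided the response is binary or the tuning parameter is below a fixed constant. The standard posterior has no exponentially slow phase. Once $p$ exceeds a multiple of $(n/\tau)^{2/3}$, the region $\|\beta\|\ge n/p$ also traps random-walk Metropolis with any step size and exact Hamiltonian Monte Carlo, whatever the law of the responses.

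**Keywords:** Density-power divergence; $\gamma$-divergence; General Bayesian inference; Ordered category; Poincaré inequality; Slow mixing

## 1 Introduction

Ratings, disease stages and questionnaire answers are commonly analyzed with the cumulative link model (McCullagh, 1980). For the usual links its log-likelihood is concave (Pratt, 1981), so a normal prior gives a log-concave posterior. However, a single observation with remote covariates can dominate the likelihood.

General Bayesian inference (Bissiri et al., 2016) allows the log-likelihood to be replaced by a bounded score. The usual choices come from the density-power divergence (Basu et al., 1998; Ghosh and Basu, 2016) and the $\gamma$-divergence (Fujisawa and Eguchi, 2008). Momozaki and Nakagawa (2023) constructed three such posteriors for the ordinal response model. A remark in their Section 3.4 describes an experiment with $n=200$ clean observations. There Stan mixes poorly and returns draws far from the truth, typically when $p>15$, and longer runs do not help. They therefore recommend the weighted likelihood bootstrap. This leaves open whether the failure belongs to one sampler or to the posterior, and how the admissible dimension grows with $n$.

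Existing theory does not settle this question. Polynomial bounds for posteriors that are not log-concave typically use a neighborhood of the truth or a good initial value (Belloni and Chernozhukov, 2009; Nickl and Wang, 2024). Chak and Zanella (2025) study likelihood-based generalized linear models. Mei et al. (2018) show that certain nonconvex risks have a benign landscape inside a ball of fixed radius, but a normal prior puts its mass at the growing radius $\tau\sqrt p$. On the negative side, the closest work is Bandeira et al. (2023), who prove exponential hitting times for specially constructed regression maps with $p$ proportional to $n$. Agrawal et al. (2026) study small modes created by remote observations in heavy-tailed location models. To our knowledge, no threshold between fast and slow mixing has been located for a divergence-based posterior.

In this article we locate the threshold up to constant factors and find the exact order of the relaxation time below it. For standard normal priors it is $p\asymp n^{2/3}/\log n$. Sampling thus becomes exponentially slow in a correctly specified model with $p/n\to0$.

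Section 2 sets up the model and the problem. Section 3 states the results on the relaxation time, and Section 4 treats random-walk Metropolis and Hamiltonian Monte Carlo. Section 5 concludes. The proofs are in the Appendix.

## 2 Robust Bayesian ordinal response models and their sampling problem

Let $G$ be the standard normal or logistic distribution function, and fix $M\ge2$. With $\eta=x^\top\beta$, the probability of category $m$ is

$$f_m(\eta,\delta)=G(\delta_m-\eta)-G(\delta_{m-1}-\eta),\qquad m=1,\dots,M,$$

where the two outer cutpoints are $\mp\infty$. The vector $\delta=(\delta_1,\dots,\delta_{M-1})$ ranges over a fixed compact convex set $\mathcal C\subset\{\delta_1<\dots<\delta_{M-1}\}$. Put $\theta=(\beta,\delta)\in\Theta=\mathbb R^p\times\mathcal C$. Under the prior $\pi$, we have $\beta\sim N(0,\tau^2I_p)$, and $\delta$ is independent and uniform on $\mathcal C$.

We write $\alpha>0$ for the fixed tuning parameter of either divergence. For a probability vector $f$, the two scores are

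$$\rho_{DP}(f,m)=\frac{f_m^\alpha}{\alpha}+\frac{1-\sum_kf_k^{1+\alpha}}{1+\alpha},\qquad \rho_\gamma(f,m)=\frac1\alpha\left(\frac{f_m}{\|f\|_{1+\alpha}}\right)^{\alpha}.$$

An irrelevant constant has been added to the first. Both take values in $[0,1/\alpha]$ and equal $1/\alpha$ only when $f_m=1$. Define

$$\psi_m(\eta,\delta)=\rho(f(\eta,\delta),m),\qquad L_n(\theta)=\frac1n\sum_{i=1}^n\psi_{y_i}(x_i^\top\beta,\delta),\qquad L=EL_n .$$

The posteriors of Momozaki and Nakagawa (2023) have the form $\Pi(d\theta)\propto e^{H(\theta)}\pi(d\theta)$:

- the *density-power posterior* has $H=nL_n$ with $\rho=\rho_{DP}$;
- the *$\gamma$-general posterior* has $H=nL_n$ with $\rho=\rho_\gamma$;
- the *$\gamma$-synthetic posterior* has $H=(n/\alpha)\log(\alpha L_n)$ with $\rho=\rho_\gamma$.

We measure the difficulty of sampling by the Poincaré constant

$$T_n=\sup_\varphi\frac{\operatorname{Var}_\Pi(\varphi)}{\int\|\nabla\varphi\|^2d\Pi},$$

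where $\varphi$ ranges over nonconstant bounded Lipschitz functions. This is the relaxation time, or inverse spectral gap, of the Langevin diffusion for $\Pi$ reflected at the boundary of $\Theta$.

Except in Section 4, we assume the following.

**(A1)** The observations are i.i.d., $x_i\sim N(0,I_p)$, and $y_i$ follows the model with parameter $\theta^0=(\beta^0,\delta^0)$. The norm $s=\|\beta^0\|>0$ and the point $\delta^0\in\operatorname{int}\mathcal C$ are fixed.

**(A2)** For a fixed $\nu\in(0,1)$, we have $3\le p\le n^{1-\nu}$ and $p^{-1/2}\le\tau\le n$.

Positive constants $c,C$ may change from line to line. They may depend on $G,M,\mathcal C,\alpha,s,\delta^0,\nu$, but not on $n,p,\tau$. "With high probability" means with probability tending to one as $n\to\infty$. The relevant scales are

$$r_*=(n\tau^2)^{1/3},\qquad p_*=\frac n{r_*}=\frac{r_*^2}{\tau^2}=\left(\frac n\tau\right)^{2/3}.\tag{1}$$

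*Remark (heuristic origin of the scales).* When $\|\beta\|=r$ is large, a bounded score reacts only to the roughly $n/r$ observations near the hyperplane $x^\top\beta=0$. On the scale of $\log r$, these observations pull inward with strength $n/r$ and the prior with strength $r^2/\tau^2$. The total is weakest near $r_*$, where it has order $p_*$. A search over directions can produce fluctuations of order $p\log n$, so the transition should occur at $p\log n\asymp p_*$.

## 3 Relaxation times of standard and robust posteriors

### 3.1 Case: standard posterior

Suppose that $H$ is the log-likelihood. It is concave, so the posterior density multiplied by $e^{-\|\delta\|^2/2}$ is strongly log-concave with constant $\min(1,\tau^{-2})$. The multiplier is bounded above and below on $\mathcal C$. The Brascamp–Lieb inequality and the Holley–Stroock perturbation principle (see Bakry et al., 2014) therefore give

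$$T_n\le C\max(1,\tau^2)$$

for every $n$, $p$ and data set. This familiar bound is our benchmark.

### 3.2 Case: general and synthetic posteriors

The statements in this subsection apply to each of the three robust posteriors. The first follows from a standard prior-mass argument and shows that they are consistent throughout our regime.

**Proposition 1.** *For every $\varepsilon>0$, $\Pi(\|\theta-\theta^0\|\ge\varepsilon)\to0$ in probability.*

Fast mixing requires the population objective to be well behaved. Put $V(\theta)=(\theta-\theta^0)^\top\nabla L(\theta)$ and consider the following condition.

**(B)** For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $V(\theta)\le-c_\varepsilon/(1+\|\beta\|)$ whenever $\|\theta-\theta^0\|\ge\varepsilon$.

By rotation invariance it suffices to check (B) with $p=2$, so it involves none of $n,p,\tau$.

**Proposition 2.** *If $M=2$, then (B) holds for every $\alpha>0$. If $M\ge3$, it holds for all $\alpha\in(0,\alpha_0]$, where $\alpha_0>0$ depends only on $G,M,\mathcal C,s,\delta^0$.*

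The next two theorems are the main result.

**Theorem 1.** *Assume (B). There is $c_1>0$ such that, if $p\log n\le c_1p_*$, then with high probability*

$$c\left(\frac1n+\frac{\tau^{8/3}}{n^{2/3}}\right)\le T_n\le C\left(\frac1n+\frac{\tau^{8/3}}{n^{2/3}}\right).$$

**Theorem 2.** *For every $M\ge2$ and $\alpha>0$ there is $C_1$ such that, if $p\log n\ge C_1p_*$, then with high probability*

$$T_n\ge\exp(cp\log n).$$

The propositions are proved in Appendix A.2, and the theorems in Appendices A.3 and A.4.

**Example 1.** Take $\tau=1$ and suppose that (B) holds. The relaxation time has order $n^{-2/3}$ for all $p\le c_1n^{2/3}/\log n$, so it gives no warning as $p$ grows. It exceeds $\exp(cn^{2/3})$ as soon as $p\ge C_1n^{2/3}/\log n$. With the same prior and data, the standard posterior has $T_n=O(1)$.

**Example 2.** Take $\tau^2=1/p$. Then $p\log n/p_*=(p/n)^{2/3}\log n\to0$. Under (B), Theorem 1 applies for every $p\le n^{1-\nu}$, so this scaling of the prior removes the slow phase.

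## 4 Trapping of random-walk Metropolis and Hamiltonian Monte Carlo

The proof of Theorem 2 finds a well around an exceptional direction that depends on the data. When $p$ is larger by a logarithmic factor, a typical posterior draw from the far region

$$\mathcal F=\{\theta:\|\beta\|\ge n/p\}$$

is already trapped. The next theorem is nonasymptotic and assumes no model for the responses.

We consider two samplers. The first is Metropolis with a symmetric random-walk proposal whose $\beta$-increment is spherically symmetric, with any distribution of step lengths. The second is any continuous-time Markov process with position $\theta_t$ and velocity $\xi_t$ that preserves $\Pi\otimes N(0,I)$ and for which $\beta_t$ moves continuously with velocity equal to the $\beta$-part of $\xi_t$. Exact Hamiltonian Monte Carlo with unit mass matrix, fixed integration time and reflection at the boundary is an example. Both samplers start from $\Pi(\cdot\mid\mathcal F)$, the second with an independent standard normal velocity.

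**Theorem 3.** *Let the observations be i.i.d. with $x_i\sim N(0,I_p)$ and an arbitrary conditional law of $y_i$. Let $\Pi$ be the density-power or $\gamma$-general posterior, and let $p\ge\max(3,2p_*)$. There is $C$, depending only on $G,M,\mathcal C,\alpha$, such that the following hold with probability at least $1-4e^{-p}$ over the data.*

*(i) The first sampler leaves $\mathcal F$ within $k$ steps with probability at most $k\,(Cp_*/p)^{p/2}$.*

*(ii) The second sampler leaves $\mathcal F$ by time $t$ with probability at most $(1+tp/n)(Cp_*/p)^{3p/2}$.*

The proof is in Appendix A.5. Under (A1) and (A2), Proposition 1 gives $\Pi(\mathcal F)\to0$. For large $p/p_*$, the samplers therefore spend an exponentially long time far from the truth, in a region of negligible posterior mass.

## 5 Conclusion and remarks

Bounded scores weaken the force that brings a sampler back from large coefficients. We showed that this produces a transition from polynomial to exponential relaxation time at $p\asymp(n/\tau)^{2/3}/\log n$, and that prior variances of order $1/p$ avoid it.

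The behavior in Theorem 3 agrees qualitatively with that reported by Momozaki and Nakagawa (2023), and the theorem covers the data-generating process of their experiment. We do not claim to derive their figure $p\approx15$. Their remark does not state the prior, our constants are not explicit, and Stan uses an adaptive, discretized algorithm.

The fast-mixing result concerns the continuous-time diffusion and uses the boundedness of the cutpoints. For $M\ge3$ we verified (B) only for sufficiently small fixed $\alpha$. Whether $c_1$ and $C_1$ can be replaced by a single constant remains open.

## Appendix

Write $r=\|\beta\|$, $Z=x^\top\beta^0/s$, $q=f(sZ,\delta^0)$ and $e_n=p\log n/n$. Let $\hat y(\eta)=1$ for $\eta\le0$ and $\hat y(\eta)=M$ for $\eta>0$. For Bernstein's inequality, the Vapnik–Chervonenkis (VC) uniform law and the Gaussian matrix bounds used below, see Vershynin (2018).

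### A.1 Preliminary lemmas

**Lemma 1.** *Let $\partial^k$ be any partial derivative in $(\eta,\delta)$ of order $k\in\{1,2,3\}$. Uniformly in $\delta\in\mathcal C$,*

$$1-f_{\hat y(\eta)}\le Ce^{-|\eta|},\qquad|\partial^kf_m|\le C(1+|\eta|)^kf_m(1-f_m),\tag{A.1}$$

$$|\partial^k\psi_m|+\big|\psi_m-\alpha^{-1}1\{m=\hat y(\eta)\}\big|\le Ce^{-c|\eta|}.\tag{A.2}$$

*Proof.* The first bound follows from the tails of $G$. Both links satisfy $|G^{(k)}(u)|\le C(1+|u|)^k\min\{G(u),1-G(u)\}$. The gaps between cutpoints are bounded below on $\mathcal C$. Hence, for large positive $\eta$, we have $f_m\ge cG(\delta_m-\eta)$ for $m<M$, while $1-f_M=G(\delta_{M-1}-\eta)$. This proves the second bound for such $\eta$. Large negative $\eta$ is symmetric, and bounded $\eta$ follows by compactness.

For each $a>0$, (A.1) gives $|\partial^k(f_m^a)|\le C_a(1+|\eta|)^kf_m^a(1-f_m)$, which decays exponentially in $|\eta|$. Since $\sum_mf_m^{1+\alpha}\ge M^{-\alpha}$, the chain rule and the first bound give (A.2). ∎

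For $r\ge1$, write $Z=\varrho\eta/r+(1-\varrho^2)^{1/2}W$, where $|\varrho|\le1$ and $W\sim N(0,1)$ is independent of $\eta\sim N(0,r^2)$. This representation gives

$$E\big[\{(1+|Z|)e^{-c|\eta|}\}^k\big]\le\frac{C^kk!}{1+r}\qquad(k\ge1),\tag{A.3}$$

$$P(K/2\le\eta\le K,\ |Z|\le2)\ge cK/r\qquad(r\ge K\ge1).\tag{A.4}$$

The bound (A.3) is also immediate for $r<1$.

Both scores have the form $\rho(f,m)=\Lambda(f)+\partial_m\Lambda(f)-f^\top\nabla\Lambda(f)$, with

$$\Lambda_{DP}(f)=\frac{\alpha+\sum_mf_m^{1+\alpha}}{\alpha(1+\alpha)},\qquad\Lambda_\gamma(f)=\frac{\|f\|_{1+\alpha}}\alpha .$$

Consequently, in the interior of the simplex,

$$\nabla_f\sum_mq_m\rho(f,m)=\nabla^2\Lambda(f)(q-f).\tag{A.5}$$

The matrix $\nabla^2\Lambda(f)$ is positive definite on vectors whose entries sum to zero. In particular, $q$ is the unique maximizer of the expected score on the closed simplex, and $\nabla L(\theta^0)=0$.

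**Lemma 2.** *We have $\nabla^2L\preceq-cI$ on a ball $B\subset\Theta$ with center $\theta^0$ and fixed radius $2\varepsilon_0$. For every $\varepsilon>0$, $\sup_{\|\theta-\theta^0\|\ge\varepsilon}L(\theta)\le L(\theta^0)-c_\varepsilon$.*

*Proof.* The map from $(\delta_j-\eta)_{j<M}$ to $f$ has an injective differential. By (A.5) and compactness of $\{|Z|\le1\}$, the second derivative of $L$ at $\theta^0$ in direction $(b,h)$ is at most

$$-c\,E\Big[1\{|Z|\le1\}\sum_j(h_j-x^\top b)^2\Big]\le-c(\|b\|^2+\|h\|^2).$$

By (A.2) and Gaussian third moments, $\nabla^2L$ is Lipschitz in operator norm with a constant free of $p$. This proves the first claim.

For the second claim, take $p=2$ by rotation invariance. If $L(\theta^{(k)})\to L(\theta^0)$, then along a subsequence the nonnegative loss in conditional expected score tends to zero almost surely. Hence $f(x^\top\beta^{(k)},\delta^{(k)})\to q$ almost surely. It follows that $\delta^{(k)}_j-x^\top\beta^{(k)}\to\delta^0_j-x^\top\beta^0$ almost surely, which forces $\theta^{(k)}\to\theta^0$ along that subsequence. ∎

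**Lemma 3.** *Put $V_n=(\theta-\theta^0)^\top\nabla L_n$. With high probability:*

*(a) $L_n\ge c$ and $|V_n|\le C$ on $\Theta$;*

*(b) whenever $r\le n^2$,*

$$|L_n-L|\le C\sqrt{e_n},\quad|V_n-V|\le C\Big(\sqrt{\frac{e_n}{1+r}}+e_n\Big),\quad|\beta^\top\nabla_\beta L_n|\le C\Big(\frac1{1+r}+e_n\Big);$$

*(c) $\nabla^2L_n\preceq-cI$ on $B$.*

*Proof.* We have $\psi_m\ge c\,1\{m=\hat y(\eta)\}$ and $P\{y=\hat y(x^\top\beta)\}\ge E\min(q_1,q_M)>0$. Since $p/n\to0$, the VC uniform law for half-spaces gives $L_n\ge c$. By (A.2), the summands of $V_n$ and of $\beta^\top\nabla_\beta L_n$ are bounded in absolute value by $C(1+|Z|)e^{-c|\eta|}$. The law of large numbers for $|Z_i|$ completes (a).

By (A.3) and Bernstein's inequality, at a fixed $\theta$ each of these two averages is within

$$C\big\{\sqrt{t/(n(1+r))}+t/n\big\}$$

of its mean with probability at least $1-2e^{-t}$. Both means are $O(1/(1+r))$. The summands of $L_n$ are bounded, and those of $h^\top\nabla^2L_nh$ are uniformly subexponential for unit $h$. They satisfy the same deviation bound without the factor $1+r$.

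Take $t=Cp\log n$ and a union bound over an $n^{-10}$-net of $\{r\le n^2\}$ and a $1/4$-net of unit vectors $h$. With high probability $\max_i\|x_i\|\le n$. Then all these averages and their means are $Cn^5$-Lipschitz in $\theta$ on $\{r\le n^2\}$, so the bounds extend from the net. This proves (b). It also gives $\sup_B\|\nabla^2L_n-\nabla^2L\|=o(1)$, and Lemma 2 yields (c). ∎

For all three posteriors, $H=n\Phi(L_n)$ with $\Phi$ concave. On the event of Lemma 3,

$$1\le\Phi'\le C,\qquad|\Phi''|\le C\quad\text{on the range of }L_n.\tag{A.6}$$

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By Lemmas 2 and 3 and (A.6), the values of $H$ on a small fixed ball around $\theta^0$ exceed those on $\{\|\theta-\theta^0\|\ge\varepsilon,\ r\le n^2\}$ by at least $cn$. Under (A2) that ball has prior mass at least $e^{-Cp\log n}=e^{-o(n)}$. The second set therefore has vanishing posterior mass. Finally, $H$ has oscillation $O(n)$ on $\Theta$, while $\pi(r>n^2)\le2^{p/2}e^{-n^2/4}$. ∎

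*Proof of Proposition 2.* Take $p=2$. By continuity and compactness, it suffices to find $K$ such that $V\le-c/r$ for $r\ge K$, and $V<0$ for $r\le K$, $\theta\ne\theta^0$.

*Case $M=2$.* Put $u=\delta_1-\eta$ and $u^0=\delta^0_1-sZ$. By (A.5),

$$V(\theta)=-E\big[\omega(u)\{G(u)-G(u^0)\}(u-u^0)\big]$$

for a continuous function $\omega>0$. The integrand is nonnegative, and $V<0$ for $\theta\ne\theta^0$. For large fixed $K$, the integrand is bounded below by a positive constant on the event in (A.4). Hence $V\le-c/r$ for $r\ge K$.

*Case of general $M$.* Let $\alpha\le1$. In this part, constants are independent of $\alpha$ and $K$. A dot denotes the derivative in direction $\theta-\theta^0$, and $\ell_m=\log f_m$. Direct differentiation of either score gives

$$\dot\psi_m=\omega_m\dot\ell_m+R_m,\qquad f_m^\alpha\le\omega_m\le1,\qquad|R_m|\le M\sum_k|\dot f_k|.$$

By (A.1), $|R_m|$ and $|\dot\ell_{\hat y(\eta)}|$ are at most $C(1+|Z|)e^{-|\eta|/2}$.

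For $m\ne\hat y(\eta)$ we use concavity of $\ell_m$ in $\theta$ (Pratt, 1981), which gives $\dot\ell_m\le\log(f_m/q_m)$. Thus

$$q_m\omega_m\dot\ell_m\le\omega_mq_m\log(f_m/q_m)\le f_m\le Ce^{-|\eta|}.$$

On the event in (A.4) we have $q_1\ge c$, and $\log(f_1/q_1)\le-1$ if $K$ is large. Also $\omega_1\ge1/2$ there if $\alpha$ is small enough in terms of $K$. Then the term with $m=1$ is at most $-c$ on that event. Taking expectations and using (A.3) and (A.4),

$$V(\theta)\le(C-cK)/r\qquad(r\ge K).$$

Fix $K$ so large that the right side is at most $-1/r$.

As $\alpha\to0$, the first and second derivatives of $\psi_m$ converge locally uniformly to those of $\ell_m$. By (A.1) they are bounded by $C(1+|\eta|)^2$. Hence $\nabla L$ and $\nabla^2L$ converge, uniformly on $\{r\le K\}$, to the derivatives of the expected log-likelihood. That function is concave and is maximized at $\theta^0$. Its Hessian there is negative definite, by the computation in Lemma 2 with $\Lambda=\sum_mf_m\log f_m$.

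Since $\nabla L(\theta^0)=0$, convergence of the Hessians gives $V<0$ on a fixed punctured neighborhood of $\theta^0$ for all small $\alpha$. Convergence of the gradients gives $V<0$ on the rest of $\{r\le K\}$. ∎

### A.3 Proof of Theorem 1

The upper bound combines a drift condition with a local Poincaré inequality, in the spirit of Bakry et al. (2008). We work on the event of Lemma 3. Put $\kappa=p_*/r_*$, so that $\kappa^{-2}=\tau^{8/3}n^{-2/3}$. Note that $n^{\nu/3}\le r_*\le n$.

**Step 1: drift.** Let $t=\|\theta-\theta^0\|$. On a ray from $\theta^0$, the density of $\Pi$ in polar coordinates is proportional to

$$\lambda(t)=t^{p+M-2}\exp\{H-r^2/(2\tau^2)\}.$$

Suppose that $t\ge\varepsilon_0$, so that $t\asymp1+r$. For $r\le n^2$, condition (B) and Lemma 3(b) give $V_n\le-c/(1+r)+Ce_n$. Also $\beta^\top(\beta-\beta^0)\ge(r^2-s^2)/2$ and $\tau^{-2}\le p$. Together with (A.6), these bounds give

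$$t(\log\lambda)'(t)\le Cp\log n-c\Big(\frac n{1+r}+\frac{r^2}{\tau^2}\Big).$$

For $r>n^2$ the same inequality follows from Lemma 3(a), because $r^2/\tau^2\ge n^2$.

The expression in parentheses is at least $p_*/2$. If $c_1$ is small, the term $Cp\log n$ can therefore be absorbed. Dividing by $t$ and considering $r\le r_*$ and $r>r_*$ separately, we obtain

$$(\log\lambda)'(t)\le-c\kappa\qquad(t\ge\varepsilon_0).\tag{A.7}$$

**Step 2: upper bound.** Each ray meets the convex set $\Theta$ in an interval. Let $g$ be bounded and Lipschitz, with $g=0$ for $t\le\varepsilon_0$. By (A.7) and integration by parts,

$$c\kappa\int g^2\lambda\le-\int g^2\lambda'\le2\int|gg'|\lambda,$$

since the boundary term at the outer end has a favorable sign. The Cauchy–Schwarz inequality and integration over rays give

$$\int g^2d\Pi\le C\kappa^{-2}\int\|\nabla g\|^2d\Pi.\tag{A.8}$$

Given $\varphi$, subtract a constant so that $\int_B\varphi\,d\Pi=0$. By Lemma 3(c), $\Pi$ is $cn$-strongly log-concave on the convex set $B$. The Brascamp–Lieb inequality gives

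$$\int_B\varphi^2d\Pi\le Cn^{-1}\int_B\|\nabla\varphi\|^2d\Pi.$$

Apply (A.8) to $g=\varphi\min\{1,(t/\varepsilon_0-1)_+\}$, which equals $\varphi$ outside $B$. Then

$$\operatorname{Var}_\Pi\varphi\le\int_B\varphi^2d\Pi+C\kappa^{-2}\Big(\int\|\nabla\varphi\|^2d\Pi+\int_B\varphi^2d\Pi\Big)\le C(n^{-1}+\kappa^{-2})\int\|\nabla\varphi\|^2d\Pi .$$

**Step 3: lower bound.** By the Cauchy–Schwarz inequality,

$$\Pi(\varphi\ne0)\le\tfrac12\quad\Longrightarrow\quad\operatorname{Var}_\Pi\varphi\ge\tfrac12\int\varphi^2d\Pi.\tag{A.9}$$

Let $\bar\lambda$ be the marginal posterior density of $r$. On $[r_*,2r_*]$, Lemma 3(b) gives

$$|r(\log\bar\lambda)'(r)|\le p+r^2/\tau^2+C(n/r+p\log n)\le Cp_*.$$

Hence $\bar\lambda$ varies by a bounded factor on $[r_*,r_*+1/\kappa]\subset[r_*,2r_*]$. This interval has vanishing posterior mass by Proposition 1. A tent function of $r$ on it, together with (A.9), gives $T_n\ge c\kappa^{-2}$.

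Next, $|\partial^2H/\partial\delta_1^2|\le Cn$ by (A.2) and (A.6). Start at a point within $\varepsilon_0$ of $\theta^0$, and move $\delta_1$ by up to $n^{-1/2}$ in a direction in which the initial derivative of $H$ is nonnegative. The density falls by at most a constant factor. Thus the conditional density of $\delta_1$ given the other coordinates is at most $C\sqrt n$ at such points. By Proposition 1, every interval of length $c/\sqrt n$ has posterior probability at most $1/2$ for $\delta_1$. Taking $\varphi=\delta_1$ gives $T_n\ge c/n$. ∎

### A.4 Proof of Theorem 2

We find a hyperplane near which almost all labels happen to agree with the side on which they lie, and show that it creates a deep well.

The constants are chosen in the following order. First, $\epsilon\in(0,1/2)$ is fixed in Step 3, where $c$ and $C$ do not depend on it. Choose $z_0$ with $P(|Z|>z_0)\le\epsilon^2$, and let

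$$q_*=\min_m\min_{|z|\le z_0}f_m(sz,\delta^0)>0.$$

Then put

$$c_2=\nu q_*/6,\qquad Q=c_2\,p\log n,\qquad w=Q/n,\qquad\zeta=n^{-\nu/2}.$$

Thus $p/Q\to0$ and $w/\zeta\to0$. The constant $C_1$ is chosen last.

A cap of angular radius $\vartheta\le\pi/2$ in the sphere $S^k$ has normalized measure at most $\frac12\sin^k\vartheta$. A maximal packing therefore gives unit vectors $v_1,\dots,v_N$, orthogonal to $\beta^0$, with

$$\|v_j\pm v_k\|\ge\zeta\quad(j\ne k),\qquad N\ge\zeta^{-(p-2)}\ge e^{Q/q_*}.\tag{A.10}$$

**Step 1: regular directions.** Fix $v=v_j$ and put $u_i=x_i^\top v$. For $\beta=av+b$ with $a>0$ and $b\perp v$, define

$$\sigma(\beta)=\frac{1+\|b\|}a,\qquad\mu_i=\operatorname{sign}(u_i)\,x_i^\top\beta=a|u_i|+\operatorname{sign}(u_i)\,x_i^\top b.$$

Set $\sigma=\infty$ if $a\le0$. Call $j$ *regular* if the following hold, with $h$ ranging over $\{w,\epsilon^2w\}$.

- **(R1)** $\#\{i:|u_i|\le h\}\le nh$, and $\#\{i:|u_i|\le w,\ |Z_i|>z_0\}\le\epsilon^2Q$.
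- **(R2)** For all $b\perp v$, $\ \sum_{i:|u_i|>h}\{1+(x_i^\top b)^2\}/u_i^2\le4(1+\|b\|^2)\,n/h$.
- **(R3)** Whenever $\epsilon w\le\sigma(\beta)\le2\epsilon w$, $\ \#\{i:|u_i|\le w,\ \mu_i\le1\}\ge\epsilon Q/20$.

Regularity depends only on the covariates. We check that each $j$ is regular with probability $1-o(1)$, uniformly in $j$.

Condition (R1) follows from binomial concentration, because $P(|u_i|\le h)\le0.8h$, $nh\to\infty$, and $u_i$ is independent of $Z_i$.

For (R2), let $d_i=1\{|u_i|>h\}/|u_i|$. Then $\|d\|^2$ has mean at most $0.8n/h$ and variance at most $Cn/h^3$. So $\|d\|^2\le n/h$ with high probability. Given the $u_i$, the projections $x_i^\perp$ onto $v^\perp$ are independent standard normal vectors. By the Chevet–Gordon inequality, the matrix with rows $d_ix_i^\perp$ has expected operator norm at most $\|d\|+\sqrt p/h$. Its norm is a $1/h$-Lipschitz function of these vectors. Since $p/(nh)\to0$, the norm is at most $2\sqrt{n/h}$ with high probability, which gives (R2).

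For (R3), the conditions $|u_i|\le\sigma$ and $\operatorname{sign}(u_i)x_i^\top b\le-\|b\|$ imply $\mu_i\le1$. So the count has mean at least $n\sigma/9\ge\epsilon Q/9$ for large $n$. The number of indices with $|u_i|\le w$ is within $o_P(Q)$ of its mean, which has order $Q$. Given this index set, the vectors $\operatorname{sign}(u_i)x_i$ in it are i.i.d., and $\{\mu_i\le1\}$ is a half-space in these vectors. Since $p/Q\to0$, the VC uniform law shows that the count is within $o_P(Q)$ of its mean, uniformly in $\beta$.

By Markov's inequality, the set $J$ of regular indices has $|J|\ge N/2$ with high probability.

**Step 2: an exceptional direction.** Say that observation $i$ *agrees* with $v_j$ if $y_i=\hat y(x_i^\top v_j)$. Put

$$S_j=\{i:|x_i^\top v_j|\le w,\ |Z_i|\le z_0\}.$$

We show that, with high probability, some $j\in J$ has at most $\epsilon^2Q$ disagreements in $S_j$. The device of strengthening a weak second-moment bound by concentration goes back to Frieze (1990).

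Let $P_X$ and $E_X$ refer to the conditional law given the covariates. Let $A_j$ be the event that all of $S_j$ agrees with $v_j$, and set

$$Y=\frac1{|J|}\sum_{j\in J}\frac{1_{A_j}}{P_X(A_j)}.$$

The labels are conditionally independent. When $|J|\ge N/2$, it follows that

$$E_XY=1,\qquad E_XY^2\le\frac4{N^2}\sum_{j,k=1}^Nq_*^{-|S_j\cap S_k|}.$$

For $j\ne k$, the bivariate normal density and (A.10) give $P(i\in S_j\cap S_k)\le w^2/\zeta$. Therefore

$$E\,q_*^{-|S_j\cap S_k|}\le\exp\{nw^2/(\zeta q_*)\}=e^{o(Q)}.$$

Each diagonal term has mean at most $e^{Q/q_*}\le N$. By Markov's inequality, $E_XY^2\le e^{o(Q)}$ with high probability. The Cauchy–Schwarz inequality then gives

$$P_X\Big(\bigcup_{j\in J}A_j\Big)\ge e^{-o(Q)}.\tag{A.11}$$

We now use the convex distance inequality of Talagrand (1995). For a product measure and an event $A$, it states that $P(A)\,P\{d_T(\cdot,A)\ge t\}\le e^{-t^2/4}$, where

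$$d_T(y,A)=\sup_{\|z\|\le1}\ \inf_{y'\in A}\ \sum_i|z_i|\,1\{y_i\ne y_i'\}.$$

Let $A$ be the event that every $j\in J$ has more than $\epsilon^2Q$ disagreements in $S_j$. If $y\in A_j$ with $j\in J$, then each $y'\in A$ differs from $y$ in more than $\epsilon^2Q$ coordinates of $S_j$. As $|S_j|\le Q$, this implies $d_T(y,A)\ge\epsilon^2\sqrt Q$. With (A.11),

$$P_X(A)\le\exp\{-\epsilon^4Q/4+o(Q)\}\to0.$$

Fix a regular $v=v_j$ with at most $\epsilon^2Q$ disagreements in $S_j$. By (R1), the whole slab $\{i:|u_i|\le w\}$ contains at most $2\epsilon^2Q$ disagreements.

**Step 3: depth of the well.** Define the core and the rim by

$$\mathcal K=\{\sigma\le\epsilon^2w\},\qquad\mathcal R=\{\epsilon w\le\sigma\le2\epsilon w\},$$

with $\delta$ unrestricted in $\mathcal C$. Put

$$\Delta_i=\psi_{y_i}(x_i^\top\beta,\delta)-\alpha^{-1}1\{i\text{ agrees with }v\}.$$

Then $nL_n$ and $\sum_i\Delta_i$ differ by a quantity that does not depend on $\theta$.

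By (A.2), $|\Delta_i|\le C\{1+(\mu_i)_+\}^{-2}$. Also $a|u_i|\le\{1+(\mu_i)_+\}(1+|x_i^\top b|)$. Thus (R2) gives

$$\sum_{i:|u_i|>h}|\Delta_i|\le C\sigma^2n/h\qquad(h=w,\ \epsilon^2w).\tag{A.12}$$

On $\mathcal K$, use (A.12) and (R1) with $h=\epsilon^2w$ to obtain $\sum_i\Delta_i\ge-C\epsilon^2Q$.

On $\mathcal R$, use $h=w$. The observations outside the slab contribute at most $C\epsilon^2Q$. The disagreeing observations inside it contribute at most $2\epsilon^2Q/\alpha$. Every agreeing observation has $\Delta_i\le0$. If it also has $\mu_i\le1$, then $f_{y_i}\le1-c$ and hence $\Delta_i\le-c$. By (R3),

$$\sum_i\Delta_i\le-c\epsilon Q+C\epsilon^2Q\quad\text{on }\mathcal R.$$

Fix $\epsilon$ sufficiently small. By (A.6), for some $c_3>0$,

$$\inf_{\mathcal K}H-\sup_{\mathcal R}H\ge c_3Q.\tag{A.13}$$

**Step 4: comparison of prior masses.** Let $a_1=2/(\epsilon^2w)$. The map

$$(a,b,\delta)\mapsto\big(\sqrt{a^2+a_1^2},\ \epsilon b/4,\ \delta\big)$$

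is injective on $\mathcal R$. Its image lies in $\mathcal K$, because the new value of $\sigma$ is at most $1/a_1+(\epsilon/4)(2\epsilon w)=\epsilon^2w$. On $\mathcal R$ we have $a\ge1/(2\epsilon w)=\epsilon a_1/4$, so the Jacobian is at least $(\epsilon/5)^p$. The prior density is multiplied by at least $\exp\{-a_1^2/(2\tau^2)\}$, and by (1),

$$\frac{a_1^2}{2\tau^2}=\frac{2Q}{\epsilon^4}\Big(\frac{p_*}Q\Big)^3\le\frac{2Q}{\epsilon^4(c_2C_1)^3}.$$

Choose $C_1$ so that this is at most $c_3Q/4$. Since $p=o(Q)$, we get $\pi(\mathcal K)\ge e^{-c_3Q/2}\pi(\mathcal R)$ for large $n$. With (A.13),

$$\Pi(\mathcal K)\ge e^{c_3Q/2}\,\Pi(\mathcal R).$$

Take $\varphi=\min\{1,(2-\sigma/(\epsilon w))_+\}$. It equals one on $\mathcal K$, and its gradient vanishes outside $\mathcal R$. On $\mathcal R$, $\|\nabla\sigma\|=\sqrt{1+\sigma^2}/a\le2\sigma$ almost everywhere, so $\|\nabla\varphi\|\le4$. Its support lies in $\{r\ge1/(2\epsilon w)\}$, which has vanishing posterior mass by Proposition 1. By (A.9),

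$$T_n\ge\frac{\Pi(\mathcal K)}{32\,\Pi(\mathcal R)}\ge\exp(cp\log n).\qquad∎$$

### A.5 Proof of Theorem 3

**Step 1: the objective is nearly flat in the radius.** For a unit vector $v$, put

$$H_r(v,\delta)=H(rv,\delta),\qquad H_\infty(v,\delta)=\alpha^{-1}\sum_i1\{y_i=\hat y(x_i^\top v)\}.$$

Let $\mathcal Z(r)$ be the integral of $e^{H_r}$ under the uniform law of $(v,\delta)$. We claim that

$$E\frac{\mathcal Z(r)}{\mathcal Z(\infty)}\le e^{Cn/r},\qquad E\frac{\mathcal Z(\infty)}{\mathcal Z(r)}\le e^{Cn/r}.\tag{A.14}$$

The argument adapts the moment method used for generalization under differential privacy (Dwork et al., 2015).

By (A.2), $e^{|H_r-H_\infty|}\le\prod_i\{1+g_i(v)\}$, where $g_i(v)=Ce^{-cr|x_i^\top v|}$ and $Eg_i(v)\le C/r$. Let $\langle\cdot\rangle$ denote the average under the law proportional to $e^{H_\infty}$. Then

$$\frac{\mathcal Z(r)}{\mathcal Z(\infty)}\le\sum_{I\subset\{1,\dots,n\}}\Big\langle\prod_{i\in I}g_i\Big\rangle.$$

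Each score lies in $[0,1/\alpha]$. So this law is at most $e^{|I|/\alpha}$ times the corresponding law computed without the observations in $I$. The latter is independent of those observations, and therefore

$$E\Big\langle\prod_{i\in I}g_i\Big\rangle\le(Ce^{1/\alpha}/r)^{|I|}.$$

Summing over $I$ proves the first bound in (A.14). Exchanging $H_r$ and $H_\infty$ proves the second.

**Step 2: the bottleneck.** Put $r_0=n/p$ and $R=\tau\sqrt p$, so that $r_0/R=(p_*/p)^{3/2}\le1/2$. The prior law $\chi$ of $\|\beta\|$ satisfies

$$\chi([r_0,\infty))\ge\tfrac12,\qquad\chi([0,r_1])\le(\sqrt e\,r_1/R)^p.$$

Fix $r_1>r_0$. By (A.14) and Markov's inequality, with probability at least $1-2e^{-p}$,

$$\int_{r_0}^{r_1}\mathcal Z\,d\chi\le(Cr_1/R)^p\,\mathcal Z(\infty),\qquad\int_{r_0}^\infty\frac{d\chi}{\mathcal Z}\le\frac{e^{Cp}}{\mathcal Z(\infty)}.$$

The second bound and the Cauchy–Schwarz inequality give $\int_{r_0}^\infty\mathcal Z\,d\chi\ge\frac14e^{-Cp}\mathcal Z(\infty)$. Hence the shell $\mathcal W=\{r_0\le r\le r_1\}$ satisfies

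$$\Pi(\mathcal W\mid\mathcal F)\le(Cr_1/R)^p.\tag{A.15}$$

We use (A.15) for the two values $r_1=\sqrt{r_0R}$ and $r_1=2r_0$.

**Step 3: exit times.** We apply the classical bottleneck argument; see Bandeira et al. (2023). The initial law of either sampler is at most $1/\Pi(\mathcal F)$ times its invariant law, and invariance preserves this bound at all times.

For (i), take $r_1=\sqrt{r_0R}$. Just before its first exit from $\mathcal F$, the chain is either in $\mathcal W$ or has $r>r_1$. In the second case, the direction of the proposed increment must lie in a cap with $\sin\vartheta\le r_0/r_1$. This has probability at most $(r_0/r_1)^{p-1}$, whatever the step length. Since $p\ge3$, the probability of an exit within $k$ steps is at most

$$k\big\{C^p(p_*/p)^{3p/4}+(p_*/p)^{3(p-1)/4}\big\}\le k\,(C'p_*/p)^{p/2}.$$

For (ii), take $r_1=2r_0$. To exit, the process must start in $\mathcal W$ or travel a radial distance of at least $r_0$ inside $\mathcal W$. Under the invariant law, the radial velocity is standard normal and independent of the position. The expected radial distance traveled inside $\mathcal W$ by time $t$ is therefore at most $t\,\Pi(\mathcal W\mid\mathcal F)$. By Markov's inequality and (A.15), the exit probability is at most

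$$(1+t/r_0)\,\Pi(\mathcal W\mid\mathcal F)\le(1+tp/n)(C'p_*/p)^{3p/2}.\qquad∎$$
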